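# BAHADUR–KIEFER REPRESENTATIONS FOR KERNEL QUANTILE REGRESSION WITHOUT AN INNOVATION DENSITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* We obtain point-wise and uniform Bahadur representations for the local constant kernel quantile estimate in nonlinear stochastic regression, without assuming that the innovations have a density. Suppose that the kernel is unimodal, the quantile curve is smooth with nonzero slope, and the covariates have bounded predictive densities whose averages converge fast enough. Then, for every innovation distribution and almost every quantile level, the estimate centered at its smoothed target is asymptotically normal if the bandwidth satisfies $\liminf nb_n^3>0$. Its Bahadur remainder obeys Kiefer's limit law if $\liminf nb_n^5>0$. Neither bandwidth condition can be weakened. For a prescribed level, such as the median, we give a criterion that allows atoms, cusps and singular distributions. For smooth densities our result sharpens the point-wise representation of Zhao and Wu (2006) and extends it to long-range dependent covariates.

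# 1 Introduction

Let the stationary process $(X_i,Y_i)$ follow the stochastic regression model

$$Y_i=\mu(X_i)+\sigma(X_i)\varepsilon_i, \tag{1}$$

in which the innovations $\varepsilon_i$ are iid with distribution $F$. When $F$ has median zero, Zhao and Wu (2006), hereafter ZW, estimate $\mu(x)$ by a kernel weighted median $\hat\mu(x)$ with bandwidth $b_n$. Their main theorem states that

$$\hat\mu(x)-\mu(x)=\frac{\sigma(x)}{f_X(x)f_\varepsilon(0)}\frac{Q_n}{nb_n}+\psi_K\rho(x)b_n^2+O_{\rm p}(r_n), \tag{2}$$

where $Q_n$ is a centered sum of weighted signs, the second term is the bias, and

$$r_n=\Big[\frac{\delta_n\log n}{nb_n}\Big]^{1/2}+\delta_n^2,\qquad \delta_n=b_n^2+(nb_n)^{-1/2}+n^{1/\nu-1}. \tag{3}$$

Here $\nu\in(1,2]$ indexes a short-range dependence condition on $(X_i)$. The innovations must have a density $f_\varepsilon$ with a bounded third derivative and $f_\varepsilon(0)>0$.

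Representations of this kind originate with Bahadur (1966). Kiefer (1967) showed that the remainder for a sample quantile has exact order $n^{-3/4}$ in probability and found its limit law. For conditional quantiles of independent data, see Bhattacharya and Gangopadhyay (1990), Chaudhuri (1991) and Hong (2003). The uniform order $[\log n/(nb_n)]^{3/4}$ was obtained by Kong *et al.* (2010) under strong mixing, and by Guerre and Sabbah (2012), for independent data, uniformly also in the level and the bandwidth. Honda (2000, 2010) treated mixing and long-memory processes, and Zhao *et al.* (2014) treated dependent errors. To our knowledge, the existing linear representations all require a conditional density that is positive and continuous, and usually Lipschitz, near the quantile.

For sample quantiles some such assumption is unavoidable. If $F$ lacks a finite positive derivative at the quantile, the limit is in general not normal (Smirnov, 1952). The same is true of $L_1$ regression (Knight, 1998); Knight (1997) gives second-order results in that setting. Smoothness can be supplied artificially, by jittering the response (Machado and Santos Silva, 2005) or by smoothing the loss (Fernandes *et al.*, 2021).

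We show that the local constant estimate supplies its own smoothing. If the quantile curve has nonzero slope at $x$, it moves by order $b_n$ across the kernel window. The responses in the window then behave like a sample from $F$ convolved with a rescaled kernel. The difficulty is that this convolution can be very rough on the scale of the estimation error.

Theorem 1 gives a representation and its remainder law under a criterion on the local masses of $F$. Theorem 2 shows that, for a unimodal kernel, nonzero slope and suitable covariates, the criterion holds for *every* $F$ at almost every level. Normality then requires $\liminf nb_n^3>0$, and Kiefer's law requires $\liminf nb_n^5>0$. By Theorem 3 both thresholds are exact. Under the smoothness assumptions of ZW, Corollary 1 removes the logarithm from (3) and replaces short-range dependence by a law of large numbers.

Our probabilistic argument starts from the martingale decomposition of Wu (2005) and ZW. Laïb and Louani (2010) used a similar decomposition to replace mixing by ergodicity in kernel regression. The main new ingredient is an almost everywhere estimate for singular measures, Lemma 4. Its proof telescopes a Hellinger-type integral over scales, an idea with antecedents in Kakutani (1948) and González Llorente and Nicolau (2004). All our bounds are in probability, and we do not study the scale estimate of ZW.

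Section 2 defines the estimate, and Section 3 states the results. Section 4 gives examples of innovations and covariates. Section 5 contains the proofs.

# 2 Kernel quantile estimates and the local distribution

Fix $x\in\mathbb R$ and $\tau\in(0,1)$. Let $\xi=\xi_\tau=\inf\{e:F(e)\ge\tau\}$. The conditional $\tau$-quantile curve is $q(y)=\mu(y)+\sigma(y)\xi$.

Let $K$ be a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$. Put $\psi_K=\int u^2K(u)du/2$ and $\varphi_K=\int K^2(u)du$. We call $K$ *unimodal* if it is non-increasing on $[0,1]$ and $K(1/2)>0$. The Epanechnikov kernel is an example.

With $K_i=K((X_i-x)/b_n)$, let $\hat q=\hat q(x)$ be any minimizer of $\sum_{i=1}^nK_i(Y_i-\theta)(\tau-\mathbf 1_{Y_i\le\theta})$. Equivalently,

$$\sum_{i=1}^nK_i\mathbf 1_{Y_i<\hat q}\le\tau\sum_{i=1}^nK_i\le\sum_{i=1}^nK_i\mathbf 1_{Y_i\le\hat q}. \tag{4}$$

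For $\tau=1/2$ this is the estimate $\hat\mu(x)$ of ZW.

Let $w_n=\mathbb EK_0$, and let $N=nw_n$ be the local sample size. Define

$$H_{n,l}(\theta)=w_n^{-1}\mathbb E[K_0^l\mathbf 1_{Y_0\le\theta}],\quad l=1,2,\qquad \theta_n=\inf\{\theta:H_{n,1}(\theta)\ge\tau\}.$$

Thus $H_{n,1}$ is the local distribution of the response and $\theta_n$ is the smoothed target. Under our conditions $H_{n,l}$ has a continuous derivative $h_{n,l}$ near $\theta_n$. Put

$$h_n=h_{n,1}(\theta_n),\qquad \kappa_n=\frac{h_{n,2}(\theta_n)}{h_n},\qquad v_n^2=w_n^{-1}\mathbb E[K_0^2(\tau-\mathbf 1_{Y_0\le\theta_n})^2].$$

The Bahadur remainder $R_n=R_n(x)$ is defined by

$$h_n(\hat q-\theta_n)=S_n+R_n,\qquad S_n=\frac1N\sum_{i=1}^nK_i(\tau-\mathbf 1_{Y_i\le\theta_n}). \tag{5}$$

We write $F$ also for the measure that it defines, and $\lambda$ for Lebesgue measure. Throughout, $Z_1$ and $Z_2$ are independent standard normal variables.

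# 3 Main results

**Condition 1** (Covariates)**.** There is a filtration $(\mathcal G_i)$ such that $X_i$ is $\mathcal G_{i-1}$-measurable, while $\varepsilon_i$ is $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. On a bounded open interval $U\ni x$, the law of $X_i$ given $\mathcal G_{i-2}$ has a jointly measurable density $g_i(y)\le C$, with $\mathbb Eg_i(y)=f_X(y)$. With $\bar g_n=n^{-1}\sum_{i=1}^ng_i$,

$$\omega_n:=\sup_{|y-x|\le b_n}\mathbb E\Big|\frac{\bar g_n(y)}{f_X(y)}-1\Big|\to0.$$

**Condition 2** (Regularity)**.** On $U$, the functions $\mu',\sigma'$ and $f_X$ are Lipschitz, and $\sigma$ and $f_X$ are bounded away from zero. Moreover $b_n\to0$ and $nb_n\to\infty$.

Then $N\sim nb_nf_X(x)$, and $v_n$ is bounded away from $0$ and $\infty$. The framework of ZW satisfies Condition 1 with $\omega_n=O(n^{1/\nu-1})$, by their Lemma 2(i). Define

$$\omega_n'=\sup_{|y-x|\le b_n}\mathbb E\Big|\frac{\bar g_n(y)}{f_X(y)}-\frac{\bar g_n(x)}{f_X(x)}\Big|,\qquad p_n=\sup_{|y-x|\le b_n}\Big|F\Big(\frac{\theta_n-\mu(y)}{\sigma(y)}\Big)-\tau\Big|,$$

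and let $\gamma_n=N^{-1/2}+p_n\omega_n'$. Note that $\omega_n'\le2\omega_n$ and $p_n\le1$. The behavior of $F$ near $\xi$ enters through the non-decreasing functions

$$
\begin{aligned}
m(r)&=\min\{F(\xi+r)-\tau,\ \tau-F(\xi-r)\},\qquad \bar m(r)=F([\xi-r,\xi+r]),\\
D(r)&=\inf_{a\ge0}|F-a\lambda|([\xi-r,\xi+r]),
\end{aligned}
$$

where $|F-a\lambda|$ is the total variation measure. Both $m$ and $D$ are at most $\bar m$.

**Condition 3** (Innovations)**.** There are numbers $\Lambda_n\ge0$ with $\Lambda_n\gamma_n\to0$ such that one of the following holds.

(a) $K$ is unimodal, $q'(x)\ne0$, and for every fixed $A\ge1$,
$$\gamma_n=O(m(b_n/A)),\qquad D(Ab_n)=O(\Lambda_nm(b_n/A)^2).$$

(b) Near $\xi$, $F$ has a Lipschitz density $f_\varepsilon$ with $f_\varepsilon(\xi)>0$, and $\Lambda_n=1$.

## 3.1 Point-wise Bahadur representation for $\hat q$

**Theorem 1.** *Assume Conditions 1–3.*

*(i) The remainder in (5) satisfies*
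$$R_n=O_{\rm p}\big[(\gamma_n/N)^{1/2}+\gamma_n\omega_n+\Lambda_n\gamma_n^2\big]. \tag{6}$$

*(ii) If $N^{1/2}p_n\omega_n'\to0$, then*
$$N^{1/2}h_n(\hat q-\theta_n)/v_n\Rightarrow Z_1. \tag{7}$$

*(iii) If, in addition to the assumption of (ii),*
$$\Lambda_n+\kappa_n^{-1}+N^{1/2}\omega_n=o(\kappa_n^{1/2}N^{1/4}), \tag{8}$$
*then Kiefer's law holds:*
$$\Big(\frac{N^{1/2}h_n(\hat q-\theta_n)}{v_n},\ \frac{N^{3/4}R_n}{(\kappa_nv_n)^{1/2}}\Big)\Rightarrow\big(Z_1,\ |Z_1|^{1/2}Z_2\big). \tag{9}$$

In case (b), $\kappa_n\to\varphi_K$ and $p_n=O(b_n)$. If also $\omega_n=O(n^{-1/2})$, then (9) holds for every bandwidth allowed by Condition 2, and $R_n$ has exact order $(nb_n)^{-3/4}$.

To compare with ZW, take $\tau=1/2$ and $\xi=0$. The quantities in (2) are

$$
\begin{aligned}
Q_n&=\sum_{i=1}^n\big\{K_i(\tfrac12-\mathbf 1_{Y_i\le\mu(x)})-\mathbb E[K_i(\tfrac12-\mathbf 1_{Y_i\le\mu(x)})]\big\},\\
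\rho&=\mu''+2\mu'\frac{f_X'}{f_X}-\frac{\mu'}{\sigma}\Big[\frac{f_\varepsilon'(0)}{f_\varepsilon(0)}\mu'+2\sigma'\Big].
\end{aligned}
$$

**Corollary 1.** *Assume Conditions 1 and 2. Let $\mu,\sigma,f_X$ have bounded fourth derivatives on $U$, and let $f_\varepsilon$ have a bounded third derivative with $f_\varepsilon(0)>0$. Then (2) holds with $r_n$ replaced by*

$$r_n'=(d_n/N)^{1/2}+d_n(d_n+\omega_n),\qquad d_n=b_n^2+N^{-1/2}+b_n\omega_n'.$$

*If also $nb_n^9\to0$ and $(nb_n^3)^{1/2}\omega_n'\to0$, then (7) holds with $\theta_n$ replaced by $\mu(x)+\psi_K\rho(x)b_n^2$.*

Under the assumptions of ZW, $d_n+\omega_n=O(\delta_n)$. So Corollary 1 contains their theorem, without the factor $\log n$. It needs no rate for $\omega_n$.

**Remark 1.** Case (a) applies at any level whose quantile is unique, in the sense that $m(r)>0$ for all $r>0$. Let $K$ be unimodal, $q'(x)\neq0$ and $\omega_n=O(n^{-1/2})$. Let $b_n\to0$ so slowly that $m(b_n^2)\ge N^{-1/12}$. Then Condition 3(a) holds with $\Lambda_n=N^{1/6}$, and (14) below gives $\kappa_n^{-1}=O(N^{1/12})$. Hence (9) holds. $\diamondsuit$

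## 3.2 Arbitrary innovation distributions

The bandwidth in Remark 1 depends on $F$. At almost every level, the same bandwidths serve all distributions.

**Theorem 2.** *For every distribution $F$ there is a Lebesgue null set $\mathcal N\subset(0,1)$, depending only on $F$, with the following property. Let $\tau\notin\mathcal N$. Assume Conditions 1 and 2, that $K$ is unimodal, that $q'(x)\ne0$, and that $N^{1/2}\omega_n'\to0$.*

*(i) If $\liminf nb_n^3>0$, then $\liminf h_n>0$, (7) holds, and*
$$R_n=O_{\rm p}(N^{-3/4}+N^{-1/2}\omega_n)+o_{\rm p}\big((nb_n^2)^{-1}\big). \tag{10}$$

*(ii) If $\liminf nb_n^5>0$ and $\omega_n=O(N^{-1/3})$, then (9) holds.*

All the assumptions on $\omega_n$ and $\omega_n'$ hold when $\omega_n=O(n^{-1/2})$. Part (ii) includes the usual bandwidth $b_n\asymp n^{-1/5}$. The next theorem shows that the two thresholds, and the last term in (10), cannot be improved even for independent data.

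**Theorem 3.** *Let the $X_i$ be iid uniform on $[-1/2,1/2]$ and independent of the innovations. Let $x=0$, $\mu(y)=y$, $\sigma\equiv1$, $b_n\to0$ and $nb_n\to\infty$, and let $\hat q$ be the smallest solution of (4).*

*(i) If $\liminf nb_n^3=0$, there is a continuous $F$ such that, for almost every $\tau$, no deterministic centering and scaling make $\hat q$ converge in law to $Z_1$.*

*(ii) If $\liminf nb_n^5=0$ and $0\le\epsilon_n\to0$, there is an $F$ with a continuous positive density on $[0,1]$ such that, for almost every $\tau$, $R_n$ is not*
$$O_{\rm p}\big[N^{-3/4}+\epsilon_n\min\{(nb_n^2)^{-1},N^{-1/2}\}\big].$$
*In particular, (9) fails.*

**Remark 2.** The slope condition cannot be omitted. If $\mu$ and $\sigma$ are constant near $x$, the data are independent and $F(\xi-)<\tau<F(\xi)$, then $\hat q=q(x)$ with probability tending to one. The centering also matters. One always has $\theta_n-q(x)=O(b_n)$, but this difference need not be negligible in (7). Corollary 1 and Proposition 1 give explicit centerings. $\diamondsuit$

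## 3.3 Uniform Bahadur representation

Let $\mathcal T\subset U$ be a compact interval, and put $\gamma_n^*=[\log n/(nb_n)]^{1/2}$.

**Theorem 4.** *Assume Conditions 1 and 2 for all $x\in\mathcal T$, that $\gamma_n^*\to0$, and that $\sup_U|\bar g_n-f_X|=O_{\rm p}(\gamma_n^*)$. Assume Condition 3 with $\gamma_n^*$ in place of $\gamma_n$, where in case (a) $q'$ has no zero in $\mathcal T$. Then*

$$\sup_{x\in\mathcal T}|R_n(x)|=O_{\rm p}\big[(\gamma_n^*)^{3/2}+\Lambda_n(\gamma_n^*)^2\big].$$

*Condition 3 may be replaced by the following: $\tau\notin\mathcal N$, $K$ is unimodal, $q'$ has no zero in $\mathcal T$, and $\liminf nb_n^5/\log n>0$. The bound is then $O_{\rm p}\{[\log n/(nb_n)]^{3/4}\}$.*

The last bound is the order that Kong *et al.* (2010) and Guerre and Sabbah (2012) obtained for smooth densities. The assumption on $\bar g_n$ holds under the dependence condition of ZW's uniform theorem, by their Lemma 2(ii).

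# 4 Examples

## 4.1 Irregular innovations at the median

Let $\tau=1/2$ and $\xi=0$, and suppose that for some $\alpha\ge0$

$$m(r)\asymp\bar m(r)\asymp r^\alpha\qquad(r\to0). \tag{11}$$

The case $\alpha=0$ is an atom with $F(0-)<1/2<F(0)$. Densities comparable to $|e|^{\alpha-1}$ satisfy (11), whether or not they are continuous. So does the symmetrized Cantor law, with $\alpha=\log2/\log3$.

**Proposition 1.** *Assume (11), Conditions 1 and 2, $\omega_n=O(n^{-1/2})$, $\mu'(x)\ne0$ and that $K$ is unimodal. If $nb_n^{2\alpha+1}\to\infty$, then $h_n\asymp b_n^{\alpha-1}$, $\kappa_n\asymp1$ and (7) holds. If in addition $F$ is symmetric and $nb_n^{2\alpha+3}\to0$, then $\theta_n$ in (7) may be replaced by $\mu(x)$. If $nb_n^{4\alpha+1}\to\infty$, then (9) holds.*

*Proof.* Take $\Lambda_n=b_n^{-\alpha}$ in Theorem 1 and use (14) below. Only the symmetric case remains. Put $z_0(y)=(\mu(x)-\mu(y))/\sigma(y)$ and $\chi(y)=K((y-x)/b_n)f_X(y)$. By the symmetry of $F$,

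$$w_n[H_{n,1}(\mu(x))-\tfrac12]=\frac12\int\Big[\int_{z_0>|e|}\chi\,dy-\int_{z_0<-|e|}\chi\,dy\Big]F(de).$$

For $|u|\le b_n$ we have $z_0(x+u)+z_0(x-u)=O(b_n^2)$ and $\chi(x+u)-\chi(x-u)=O(b_n)$, and $|z_0'(x+u)|$ is bounded below. So the bracket is $O(b_n^2)$, and it vanishes unless $|e|\le Cb_n$. Therefore $H_{n,1}(\mu(x))-1/2=O(b_n^{1+\alpha})=o(N^{-1/2})$. By (13) and the monotonicity of $H_{n,1}$, this gives $h_n|\theta_n-\mu(x)|=o(N^{-1/2})$. $\diamondsuit$

For instance, let $F$ be symmetric with mass $p>0$ at zero, and let $nb_n^3\to0$. Formula (15) gives $b_nh_n\to pK(0)/|\mu'(x)|$, and so

$$\Big(\frac n{b_n}\Big)^{1/2}[\hat\mu(x)-\mu(x)]\Rightarrow\frac{\varphi_K^{1/2}|\mu'(x)|}{2pK(0)f_X(x)^{1/2}}\,Z_1.$$

## 4.2 Linear processes and nonlinear AR models

**Proposition 2.** *Assume Condition 2, and let $(g_i(\cdot))$ be stationary and ergodic. If $y\mapsto g_0(y)$ is differentiable in $L^1$ at $x$, then $\omega_n\to0$ and $\omega_n'=o(b_n)$.*

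*Proof.* Write $g_i(y)/f_X(y)=u_i+(y-x)u_i'+o(|y-x|)$ in $L^1$. Then $\mathbb Eu_i=1$ and $\mathbb Eu_i'=0$. Apply the mean ergodic theorem to $(u_i)$ and $(u_i')$. $\diamondsuit$

Consider $X_i=\eta_i+\sum_{j\ge1}a_j\eta_{i-j}$ with $\sum a_j^2<\infty$. Let the $\eta_i$ be iid, centered, square integrable and independent of the innovations, with a density $f_\eta$ such that $f_\eta$ and $f_\eta'$ are bounded and continuous. Then $g_i(y)=f_\eta(y-X_i+\eta_i)$, and Proposition 2 applies wherever $f_X(x)>0$. Whatever the memory of $(X_i)$, the central limit theorem in Corollary 1 therefore applies when $nb_n^5=O(1)$, and Theorem 2(i) applies when $b_n\asymp n^{-1/3}$.

In the autoregression $X_i=Y_{i-1}$, the predictive density is a shifted and rescaled copy of $f_\varepsilon$. Suppose that $f_\varepsilon$ is bounded, $\inf\sigma>0$, Condition 2 holds, and the chain is strongly mixing with summable coefficients. The covariance inequality for bounded variables then gives Condition 1 with $\omega_n=O(n^{-1/2})$. In this model our results allow discontinuous innovation densities. They do not cover atoms or singular laws, for which the covariate needs a source of randomness of its own.

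# 5 Proofs

Write $b=b_n$ and $W=[x-b,x+b]$. The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is taken large. For a bounded function $\phi(y,e)$ that vanishes for $y\notin U$, write $\mathbb E\phi=\mathbb E\phi(X_0,\varepsilon_0)$ and $\bar\phi(y)=\int\phi(y,e)F(de)$. Conditions 1 and 2 give

$$\mathbb E[\phi(X_i,\varepsilon_i)|\mathcal G_{i-2}]=\int\bar\phi\,g_i\,dy,\quad\text{which is at most }C\,\mathbb E\phi\text{ if }\phi\ge0. \tag{12}$$

We decompose $\sum_{i=1}^n\phi(X_i,\varepsilon_i)-n\mathbb E\phi=\mathbb M(\phi)+\mathbb A(\phi)$, where

$$\mathbb M(\phi)=\sum_{i=1}^n\{\phi(X_i,\varepsilon_i)-\mathbb E[\phi(X_i,\varepsilon_i)|\mathcal G_{i-2}]\},\qquad \mathbb A(\phi)=n\int\bar\phi\,(\bar g_n-f_X)\,dy.$$

If $\phi$ vanishes for $y\notin W$, then $\mathbb E|\mathbb A(\phi)|\le n\omega_n\mathbb E|\phi|$. The even and the odd terms of $\mathbb M(\phi)$ each form a martingale difference sequence. So, for $|\phi|\le C$, (12) and Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) yield

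$$\mathbb E\,\mathbb M(\phi)^2\le Cn\mathbb E\phi^2,\qquad \mathbb E\,\mathbb M(\phi)^4\le C[(n\mathbb E\phi^2)^2+n\mathbb E\phi^2].$$

Finally, let $q_e(y)=\mu(y)+\sigma(y)e$ and define

$$
\begin{aligned}
\phi^*(y,e)&=K((y-x)/b)\,[\tau-\mathbf 1_{q_e(y)\le\theta_n}],\\
\phi_t(y,e)&=K((y-x)/b)\,[\mathbf 1_{q_e(y)\le\theta_n+t/h_n}-\mathbf 1_{q_e(y)\le\theta_n}],\\
\Psi_n(t)&=H_{n,1}(\theta_n+t/h_n)-\tau,\qquad \hat t=h_n(\hat q-\theta_n).
\end{aligned}
$$

**Lemma 1.** *Assume Conditions 2 and 3. For every $B>0$ there is a constant $C_B$ such that*

$$|h_{n,l}(\theta_n+t/h_n)-h_{n,l}(\theta_n)|\le C_B\Lambda_nh_n|t|,\qquad |t|\le B\gamma_n,\quad l=1,2. \tag{13}$$

*In case (a) there is a constant $A_0\geq1$ such that*

$$c\,m(b/A_0)\le bh_n\le C\bar m(A_0b),\qquad c\,\frac{m(b/A_0)}{\bar m(A_0b)}\le\kappa_n\le C. \tag{14}$$

*In case (b), $h_n\to f_\varepsilon(\xi)/\sigma(x)$, $\kappa_n\to\varphi_K$ and $p_n=O(b)$.*

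*Proof.* By the definition of $\xi$, we have $H_{n,1}(\theta)<\tau$ for $\theta<\min_Wq$ and $H_{n,1}(\theta)\ge\tau$ for $\theta\ge\max_Wq$. Hence $\theta_n=q(y_0)$ for some $y_0\in W$. In case (b), all the claims follow from

$$w_nh_{n,l}(\theta)=\int K^l\Big(\frac{y-x}b\Big)f_\varepsilon\Big(\frac{\theta-\mu(y)}{\sigma(y)}\Big)\frac{f_X(y)}{\sigma(y)}\,dy.$$

Consider case (a). By reflection we may assume $q'(x)>0$. Then $c\le q_e'(y)\le C$ for $(y,e)$ in a fixed neighborhood of $(x,\xi)$. Fix $B'$ and let $\Theta=[q(x)-B'b,\,q(x)+B'b]$. If $y\in W$ and $q_e(y)\in\Theta$, then $|e-\xi|\le Ab$ for some $A=A(B')$. For such $e$ and for $\theta\in\Theta$, the equation $q_e(y)=\theta$ has a unique solution $y(\theta,e)$ near $x$, and this solution is Lipschitz in $\theta$. Conditioning on $\varepsilon_0$ and changing variables, we find that on $\Theta$

$$w_nh_{n,l}(\theta)=\int_{|e-\xi|\le Ab}k_l(\theta,e)F(de),\qquad k_l(\theta,e)=K^l\Big(\frac{y-x}b\Big)\frac{f_X(y)}{q_e'(y)}\Big|_{y=y(\theta,e)}. \tag{15}$$

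The function $k_l$ is bounded, and it is Lipschitz in $\theta$ with constant $C/b$. The substitution $e=(\theta-\mu(y))/\sigma(y)$ gives

$$\int_{|e-\xi|\le Ab}k_l(\theta,e)\,de=\int K^l\Big(\frac{y-x}b\Big)\frac{f_X(y)}{\sigma(y)}\,dy,$$

which does not depend on $\theta$. In differences of (15) we may therefore replace $F$ by $F-a\lambda$ for any $a$. Hence

$$|h_{n,l}(\theta)-h_{n,l}(\theta')|\le Cb^{-2}D(Ab)|\theta-\theta'|,\qquad\theta,\theta'\in\Theta. \tag{16}$$

The upper bounds in (14) follow from (15). For the lower bound on $h_n$, put $z(y)=(\theta_n-\mu(y))/\sigma(y)$ and $\chi(y)=K((y-x)/b)f_X(y)$. Then $z(y_0)=\xi$, and $z'\le-c$ on $W$. Since $H_{n,1}(\theta_n)=\tau$,

$$\int_{y<y_0}\chi(y)[F(z(y))-\tau]\,dy=\int_{y>y_0}\chi(y)[\tau-F(z(y))]\,dy,$$

and both integrands are non-negative.

Suppose that $y_0\ge x$. Restricting the left side to $[x-b/2,x-b/4]$ shows that it is at least $cb\,m(b/A_0)$ for a suitable $A_0$. On the right side, $\tau-F(z(y))\le F((z(y),\xi])$. By Fubini's theorem the right side is at most

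$$\int_{[z(x+b),\,\xi]}\ \int_{y(\theta_n,e)}^{x+b}\chi(y)\,dy\,F(de)\le Cb\int k_1(\theta_n,e)F(de)=Cb\,w_nh_n.$$

Here we used $y(\theta_n,e)\ge y_0\ge x$ and the monotonicity of $K$ on $[0,1]$. If $y_0<x$, exchange the roles of the two sides and use $F(z(y))-\tau\le F([\xi,z(y)])$. In both cases $w_nh_n\ge c\,m(b/A_0)$.

Next, $k_2\ge ck_1^2$. After enlarging $A_0$, the Cauchy–Schwarz inequality gives $(w_nh_n)^2\le C\bar m(A_0b)\,w_nh_{n,2}(\theta_n)$. This completes the proof of (14).

If $|t|\le B\gamma_n$, then $|t|/h_n=O(b)$ by (14) and Condition 3(a). So (16) applies for a suitable $B'$. It bounds the left side of (13) by $Ch_n|t|\,D(Ab)/m(b/A_0)^2$, as required. $\diamondsuit$

**Lemma 2.** *Assume Conditions 1 and 2. Let $I=[s,s+\delta]$, and let $0<\kappa\le C$ satisfy $\kappa N\delta\ge1$. Suppose that for all $t,t'\in I$,*
$$n\mathbb E|\phi_t-\phi_{t'}|\le2N|t-t'|,\qquad n\mathbb E(\phi_t-\phi_{t'})^2\le C\kappa N|t-t'|.$$
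*Then $\big\|\sup_{t\in I}|\mathbb M(\phi_t-\phi_s)|\big\|_4\le C[(\kappa N\delta)^{1/2}+\kappa^{-1}]$.*

*Proof.* Let $k$ be the largest integer with $2^{-k}\kappa N\delta\ge1$. For $j\le k$, divide $I$ into $2^j$ equal cells. The increment of $\mathbb M(\phi_\cdot)$ over a cell has fourth moment at most $C(2^{-j}\kappa N\delta)^2$. So the largest of these increments has $L^4$ norm at most $C2^{-j/4}(\kappa N\delta)^{1/2}$. Summing over $j$ bounds the maximum over the finest grid.

If $t$ lies in a finest cell $[t',t'']$, then $0\le\phi_t-\phi_{t'}\le\phi_{t''}-\phi_{t'}$. By (12),
$$|\mathbb M(\phi_t-\phi_{t'})|\le|\mathbb M(\phi_{t''}-\phi_{t'})|+CN(t''-t').$$
Since $N(t''-t')\le2/\kappa$, the lemma follows. $\diamondsuit$

**Lemma 3.** *Assume Conditions 1 and 2. Let $\phi$, which depends on $n$, vanish for $y\notin W$. If $\sup|\phi|\to0$ and $n\mathbb E\phi^2\to s^2$, then $\mathbb M(\phi)\Rightarrow sZ_1$.*

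*Proof.* Put $T_i=\phi(X_i,\varepsilon_i)$, $\bar T_i=\bar\phi(X_i)$ and $\tilde T_i=\mathbb E(T_i|\mathcal G_{i-2})$. The variables $\Delta_i=T_i-\bar T_i+\bar T_{i+1}-\tilde T_{i+1}$ are martingale differences for $(\mathcal G_i)$. They tend to zero uniformly, and $\mathbb M(\phi)=\sum_{i=1}^n\Delta_i+o(1)$. By the theorem of McLeish (1974), such an array is asymptotically normal with variance $s^2$ if $\sum\Delta_i^2\to s^2$ in probability.

By (12) and the Cauchy–Schwarz inequality, $\mathbb E\tilde T_i^2\le Cb\,\mathbb E\phi^2$. Since $X_i$ is $\mathcal G_{i-1}$-measurable, (12) also gives $\mathbb E[\mathbf 1_{X_i\in W}\bar T_{i+1}^2]\le Cb\,\mathbb E\phi^2$. As $T_i-\bar T_i$ vanishes for $X_i\notin W$, it follows that

$$\sum_{i=1}^n\Delta_i^2=\sum_{i=1}^nu(X_i,\varepsilon_i)+o_{\rm p}(1),\qquad u=(\phi-\bar\phi)^2+\bar\phi^2.$$

Now $n\mathbb Eu=n\mathbb E\phi^2\to s^2$, while $\mathbb E\,\mathbb M(u)^2\le Cn\mathbb Eu^2\to0$ and $\mathbb E|\mathbb A(u)|\le n\omega_n\mathbb Eu\to0$. $\diamondsuit$

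**Proposition 3.** *Assume Conditions 1 and 2. Suppose that, for every $B$, $\Psi_n'$ exists and tends to $1$ uniformly on $[-B\gamma_n,B\gamma_n]$. Then $\hat t=O_{\rm p}(\gamma_n)$ and*

$$\Psi_n(\hat t)=S_n+O_{\rm p}[(\gamma_n/N)^{1/2}+\gamma_n\omega_n].$$

*If $N^{1/2}p_n\omega_n'\to0$, then $N^{1/2}(\hat t-S_n)\to0$ in probability and (7) holds.*

*Proof.* By continuity, $\Psi_n(0)=0$, that is, $\int\bar\phi^*f_X\,dy=0$. Hence

$$\mathbb A(\phi^*)=n\int\bar\phi^*(y)f_X(y)\Big[\frac{\bar g_n(y)}{f_X(y)}-\frac{\bar g_n(x)}{f_X(x)}\Big]dy,\qquad \mathbb E|\mathbb A(\phi^*)|\le Np_n\omega_n'.$$

Since $NS_n=(\mathbb M+\mathbb A)(\phi^*)$, we get $S_n=O_{\rm p}(\gamma_n)$.

Put $E_n(t)=N^{-1}(\mathbb M+\mathbb A)(\phi_t)$. Apply Lemma 2 with $\kappa=1$ to the $\mathbb M$-part. For the $\mathbb A$-part use $|\phi_t|\le\phi_{B\gamma_n}-\phi_{-B\gamma_n}$, which gives $\sup_{|t|\le B\gamma_n}|\mathbb A(\phi_t)|=O_{\rm p}(N\gamma_n\omega_n)$. Thus

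$$\sup_{|t|\le B\gamma_n}|E_n(t)|=O_{\rm p}[(\gamma_n/N)^{1/2}+\gamma_n\omega_n]=o_{\rm p}(\gamma_n). \tag{17}$$

The function

$$\Gamma_n(t):=\frac1N\sum_{i=1}^nK_i(\mathbf 1_{Y_i\le\theta_n+t/h_n}-\tau)=\Psi_n(t)-S_n+E_n(t)$$

is non-decreasing. By (4), $\Gamma_n(\hat t)\ge0\ge\Gamma_n(t)$ for all $t<\hat t$. By (17), $\Gamma_n(-B\gamma_n)<0<\Gamma_n(B\gamma_n)$ with probability arbitrarily close to one if $B$ and then $n$ are large. Hence $\hat t=O_{\rm p}(\gamma_n)$. Evaluating $\Gamma_n$ at $\hat t$ and $\hat t-1/N$ gives, with probability tending to one,

$$-E_n(\hat t)\le\Psi_n(\hat t)-S_n\le 2/N-E_n(\hat t-1/N). \tag{18}$$

With (17), this proves the expansion.

If $N^{1/2}p_n\omega_n'\to0$, then $\gamma_n\sim N^{-1/2}$ and $N^{1/2}\hat t=N^{1/2}S_n+o_{\rm p}(1)=N^{-1/2}\mathbb M(\phi^*)+o_{\rm p}(1)$. Apply Lemma 3 to $\phi^*/(v_nN^{1/2})$. $\diamondsuit$

We now turn to the estimate behind Theorem 2. The subscript $\tau$ shows the dependence of $m$ and $\bar m$ on the level.

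**Lemma 4.** *Let $F$ be any distribution. For almost every $\tau$ such that $\bar m_\tau(r)/r\to\infty$ as $r\to0$, we have*

$$\frac{m_\tau(r/A)}{r^{2/5}\,\bar m_\tau(Ar)^{3/5}}\to\infty\qquad\text{for every }A\ge1.$$

*Proof.* Fix integers $R,L\ge1$ and $J=2^\ell$ with $\ell\ge2$. Let $F_R$ be the restriction of the measure $F$ to $[-R-1,R+1]$. Put

$$a_r(y)=F_R((y,y+r])/r,\qquad \Phi(r)=\int a_r(y)^{3/5}dy.$$

By Hölder's inequality, $\Phi(r)\le(2R+3)^{2/5}$ for $r\le1$. Since $a_{Jr}(y)$ is the average of $a_r(y+jr)$ over $0\le j<J$, concavity gives

$$G_r(y):=a_{Jr}(y)^{3/5}-\frac1J\sum_{j=0}^{J-1}a_r(y+jr)^{3/5}\ge0.$$

Moreover $\int G_r=\Phi(Jr)-\Phi(r)$. With $r_k=2^{-k}$ these integrals telescope:

$$\sum_{k\ge\ell}\int G_{r_k}(y)\,dy\le\ell(2R+3)^{2/5}. \tag{19}$$

By homogeneity, compactness and strict concavity, there is a $c_J>0$ such that

$$G_r(y)\ge c_J\,a_{Jr}(y)^{3/5}\quad\text{whenever}\quad\min_{0\le j<J}a_r(y+jr)\le a_{Jr}(y)/4. \tag{20}$$

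For $k\ge\ell$ and $r=r_k$, let $\mathcal E_k$ be the set of $\tau$ such that

$$|\xi_\tau|\le R,\qquad \bar m_\tau(Jr/4)\ge(4JL)^{5/2}r,\qquad m_\tau(2r)\le Lr^{2/5}\bar m_\tau(Jr/4)^{3/5}.$$

Fix $s\in[0,r)$. Let $s_j=s+jr$, $I_j=(s_j,s_{j+1}]$, $P_j=F((s_{j-J/2},s_{j+J/2}])$ and $\beta_j=Lr^{2/5}P_j^{3/5}$.

Suppose that $\tau\in\mathcal E_k$ and $\xi_\tau\in I_j$, so that $F(s_j)<\tau\le F(s_{j+1})$. The interval defining $P_j$ contains $[\xi_\tau-Jr/4,\xi_\tau+Jr/4]$ and lies in $[-R-1,R+1]$. Hence $P_j\ge\bar m_\tau(Jr/4)$, and the definition of $\mathcal E_k$ gives

$$m_\tau(2r)\le\beta_j\le P_j/(4J).$$

On the other hand,

$$
\begin{aligned}
F(\xi_\tau+2r)-\tau&\ge[F(s_{j+1})-\tau]+F(I_{j+1}),\\
\tau-F(\xi_\tau-2r)&\ge[\tau-F(s_j)]+F(I_{j-1}).
\end{aligned}
$$

This has two consequences. First, $\tau$ lies within $\beta_j$ of an endpoint of $(F(s_j),F(s_{j+1})]$, which confines it to a set of measure at most $2\beta_j$. Second, one of $I_{j-1},I_{j+1}$ has mass at most $P_j/(4J)$. So (20) applies at $y=s_{j-J/2}$, and

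$$\beta_j=LJ^{3/5}\,r\,a_{Jr}(s_{j-J/2})^{3/5}\le LJ^{3/5}c_J^{-1}\,r\,G_r(s_{j-J/2}).$$

Summing over $j$ and averaging over $s\in[0,r)$, we obtain

$$\lambda(\mathcal E_k)\le2LJ^{3/5}c_J^{-1}\int G_{r_k}(y)\,dy.$$

By (19) and the Borel–Cantelli lemma, almost every $\tau$ belongs to only finitely many $\mathcal E_k$, simultaneously for all $R,L,J$.

Take such a $\tau$ with $\bar m_\tau(r)/r\to\infty$, and take $R\ge|\xi_\tau|$. For large $k$ the first two requirements in the definition of $\mathcal E_k$ hold, so the third fails. Given $A$, take $J\ge16A^2$. For small $r$ choose $k$ with $2r_k\le r/A<4r_k$. Then $Ar\le Jr_k/4$, and so

$$m_\tau(r/A)\ge L\,(r/(4A))^{2/5}\,\bar m_\tau(Ar)^{3/5}.$$

Since $L$ is arbitrary, the lemma follows. $\diamondsuit$

*Proof of Theorem 1.* By (13), $|\Psi_n'(t)-1|\le C_B\Lambda_n|t|$ for $|t|\le B\gamma_n$. So Proposition 3 applies, and $\hat t-\Psi_n(\hat t)=O_{\rm p}(\Lambda_n\gamma_n^2)$. Since $R_n=\hat t-S_n$, parts (i) and (ii) follow.

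For (iii), let $\varrho_n=\kappa_n^{1/2}N^{1/4}$ and $\mathbb W_n(u)=\mathbb M(\phi_{u/\sqrt N})/\varrho_n$. By (8), $\varrho_n\to\infty$, $\kappa_n\varrho_n\to\infty$ and $\Lambda_nN^{-1/2}=o(\kappa_n/\varrho_n)=o(\kappa_n)$. Thus (13) with $l=2$ gives

$$n\mathbb E(\phi_t-\phi_{t'})^2=(1+o(1))\,\kappa_nN|t-t'|,\qquad\text{uniformly in }|t|,|t'|\le BN^{-1/2}.$$

Also $|\phi^*\phi_t|\le\phi_t^2$, so for these $t$ we have $n|\mathbb E\phi^*\phi_t|\le C\varrho_n^2=o(\varrho_nN^{1/2})$. Apply Lemma 3 to linear combinations of $\phi^*/(v_nN^{1/2})$ and the functions $\phi_{u/\sqrt N}/\varrho_n$. It shows that the finite-dimensional laws of $(N^{1/2}S_n/v_n,\mathbb W_n)$ converge to those of $(Z_1,\mathbb W)$, where $\mathbb W$ is a two-sided Brownian motion independent of $Z_1$.

Divide $[-B,B]$ into intervals of length $\eta$. By Lemma 2 with $\kappa=\kappa_n$, the oscillation of $\mathbb W_n$ on each has fourth moment at most $C[\eta^2+(\kappa_n\varrho_n)^{-4}]$. The largest oscillation therefore has fourth moment at most $C\eta+o(1)$. So $\mathbb W_n$ is asymptotically equicontinuous, and the convergence holds in the locally uniform topology.

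Multiply (18) by $N/\varrho_n$. By (8), the $\mathbb A$-part contributes $O_{\rm p}(N^{1/2}\omega_n/\varrho_n)=o_{\rm p}(1)$. Likewise $N[\hat t-\Psi_n(\hat t)]/\varrho_n=O_{\rm p}(\Lambda_n/\varrho_n)=o_{\rm p}(1)$. By equicontinuity,

$$NR_n/\varrho_n=-\mathbb W_n(N^{1/2}S_n)+o_{\rm p}(1).$$

Along any subsequence with $v_n\to v$, the pair in (9) thus converges to $(Z_1,-v^{-1/2}\mathbb W(vZ_1))$. This has the law stated in (9). $\diamondsuit$

*Proof of Corollary 1.* Taylor expansion and the symmetry of $K$ give, as in Lemma 1 of ZW,

$$
\begin{aligned}
w_n[H_{n,1}(\mu(x))-\tfrac12]&=-b\,[\psi_K\rho(x)b^2f_X(x)f_\varepsilon(0)/\sigma(x)+O(b^4)],\\
w_nh_{n,1}(\theta)&=b\,[f_X(x)f_\varepsilon(0)/\sigma(x)+O(b^2+|\theta-\mu(x)|)].
\end{aligned}
$$

Hence $\theta_n=\mu(x)+\psi_K\rho(x)b^2+O(b^4)$. With $t_0=h_n(\mu(x)-\theta_n)=O(b^2)$,

$$NS_n-Q_n=(\mathbb M+\mathbb A)(\phi_{t_0})=O_{\rm p}[(Nb^2)^{1/2}+Nb^2\omega_n].$$

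Replacing $w_nh_n$ by $bf_X(x)f_\varepsilon(0)/\sigma(x)$ in the linear term costs $O_{\rm p}(b^2d_n)$. Since $p_n=O(b)$, we have $\gamma_n=O(d_n)$. Now apply Theorem 1(i) and (ii) in case (b). $\diamondsuit$

*Proof of Theorem 2.* We use the differentiation theorems for measures (Rudin, 1987, Theorems 7.7, 7.14 and 7.15). At almost every point $\xi$ with respect to the absolutely continuous part of $F$, there is an $a\in(0,\infty)$ with $|F-a\lambda|([\xi-r,\xi+r])=o(r)$. At almost every point with respect to the singular part, $F([\xi-r,\xi+r])/r\to\infty$.

The map $\tau\mapsto\xi_\tau$ carries $\lambda$ to $F$, so one of these alternatives holds for almost every $\tau$. In the first, $m(r)\sim ar$, $\bar m(r)\sim2ar$ and $D(r)=o(r)$. In the second, Lemma 4 applies. Using $D\le\bar m$ and $m\le\bar m\le1$, we find in both cases that, outside a null set $\mathcal N$ and for every $A\ge1$,

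$$\liminf_{r\to0}\frac{m(r)}r>0,\qquad \frac{D(Ar)\,\bar m(Ar)^{1/2}}{m(r/A)^{5/2}}=o(1/r),\qquad \Big[\frac{\bar m(Ar)}{m(r/A)}\Big]^{3/2}=o(1/r). \tag{21}$$

Choose $A_n\to\infty$ so slowly that the second relation persists with $A=A_n$ and $r=b_n$. Put $\Lambda_n=D(A_nb)/m(b/A_n)^2$. Then $\Lambda_n=o(1/b)$, and by monotonicity $D(Ab)=O(\Lambda_nm(b/A)^2)$ for each fixed $A$.

If $\liminf nb^3>0$, then $\gamma_n\sim N^{-1/2}=O(b)$. Hence $\gamma_n=O(m(b/A))$ and $\Lambda_n\gamma_n\to0$, so Condition 3(a) holds. Part (i) follows from Theorem 1 and (14).

If $\liminf nb^5>0$, then $1/b=O(N^{1/4})$. By (14) and (21), both $\Lambda_n\kappa_n^{-1/2}$ and $\kappa_n^{-3/2}$ are $o(N^{1/4})$. The latter bound also gives $N^{1/2}\omega_n\kappa_n^{-1/2}=o(N^{1/6+1/12})=o(N^{1/4})$. This verifies (8) and proves (ii). $\diamondsuit$

*Proof of Theorem 3.* Here $N=nb$ and $\omega_n=\omega_n'=0$. A subscript $i$ or $j$ refers to the corresponding term of the subsequence of sample sizes being chosen.

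(i) Let $s_n=N^{-1/2}$ and $\beta_n=(nb_n^3)^{1/4}$, so that $b_n=\beta_n^2s_n$. Choose a subsequence on which $s_j$ decreases and

$$\sum_j\beta_j<\infty,\qquad \sum_{i>j}\beta_i=o(\beta_j),\qquad \sum_jj\,s_j\sum_{i<j}s_i^{-1}<\infty.$$

The function $Q(u)=\sum_j\beta_js_j\lfloor u/s_j\rfloor$ is bounded and strictly increasing on $(0,1)$. Take as innovations the variables $Q(V_k)$, with $V_k$ iid uniform on $(0,1)$. Their distribution is continuous.

Let $\hat V$ be the smallest weighted $\tau$-quantile of the $V_k$. Covariates with positive weight are at most $b$ in absolute value, so $|\hat q-Q(\hat V)|\le b$. Theorem 1(ii) in case (b) gives $(\hat V-\tau)/s_n\Rightarrow vZ_1$ with $v^2=\tau(1-\tau)\varphi_K$.

By the Borel–Cantelli lemma, for almost every $\tau$ and all large $j$, no multiple of any $s_i$ with $i<j$ lies within $js_j$ of $\tau$. So at stage $j$ the terms $i<j$ of $Q(\hat V)-Q(\tau)$ vanish with probability tending to one. The terms $i>j$ contribute at most $\sum_{i>j}\beta_i(|\hat V-\tau|+s_i)=o_{\rm p}(\beta_js_j)$. Since $b_j=o(\beta_js_j)$,

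$$\frac{\hat q-Q(\tau)}{\beta_js_j}=\Big\lfloor\frac{\hat V}{s_j}\Big\rfloor-\Big\lfloor\frac\tau{s_j}\Big\rfloor+o_{\rm p}(1).$$

Along a further subsequence the fractional part of $\tau/s_j$ converges to some $\vartheta$, and the right side converges in law to $\lfloor\vartheta+vZ_1\rfloor$. This limit is non-degenerate and is not normal. The convergence of types theorem proves (i).

(ii) Let $\zeta_n=\min(1/b_n,N^{1/2})/8$ and $\alpha_n=(\epsilon_n+N^{1/4}/\zeta_n)^{1/2}$. Along a subsequence with $nb_n^5\to0$, we have $\alpha_n\to0$ and $\alpha_n\zeta_n\to\infty$. Thin it so that

$$\sum_j\alpha_j\le\tfrac12,\qquad \sum_{i<j}\alpha_i\zeta_i=o(\alpha_j\zeta_j),\qquad \sum_{i>j}\alpha_i=o(\alpha_j\zeta_jN_j^{-1/2}).$$

Let $f_\varepsilon(e)=c_0(1+\sum_i\alpha_i\cos\zeta_ie)$ on $[0,1]$, where $c_0$ is the normalizing constant. With $\hat K(s)=\int K(u)\cos(su)\,du$, we have for $\theta$ near $\xi$

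$$h_{n,1}(\theta)=c_0\Big[1+\sum_i\alpha_i\hat K(\zeta_ib)\cos\zeta_i\theta\Big].$$

Here $|\hat K|\le1$ and $\hat K(\zeta_jb_j)\ge1/2$.

For every measurable $E\subset[0,1]$, $\int_E\sin^2(\zeta_je)\,de\to\lambda(E)/2$. Hence, for almost every $\tau$, $|\sin\zeta_j\xi|\ge1/2$ for infinitely many $j$. Fix such a $\tau$ and consider these $j$. Since $|\theta_n-\xi|\le b$, the function $\sin\zeta_j\theta$ has constant sign and modulus at least $1/4$ on $|\theta-\theta_n|\le N^{-1/2}$. For $N^{-1/2}/2\le s\le N^{-1/2}$ it follows that

$$|H_{n,1}(\theta_n+s)-\tau-h_ns|\ge c_0\Big[\frac{\alpha_j\zeta_js^2}{16}-\frac{s^2}2\sum_{i<j}\alpha_i\zeta_i-2s\sum_{i>j}\alpha_i\Big]\ge\frac{c\,\alpha_j\zeta_j}N.$$

Because $f_\varepsilon$ is continuous and positive at $\xi$, Proposition 3 applies. It gives $R_n=\hat t-\Psi_n(\hat t)+O_{\rm p}(N^{-3/4})$. It also shows that $s=\hat q-\theta_n$ falls in the above range with probability bounded away from zero. Finally,

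$$\frac{\alpha_j\zeta_j/N_j}{N_j^{-3/4}+\epsilon_j\zeta_j/N_j}=\frac1{\alpha_j}\to\infty,$$

which proves (ii). $\diamondsuit$

*Proof of Theorem 4.* Consider the functions $\phi(y,e)=K((y-x)/b)\mathbf 1_{q_e(y)\in I}$, where $x\in\mathcal T$ and $I$ is an interval. Take a grid of mesh $b/n$ in $x$, and bracket the intervals to within probability $C/n$ under the law of $Y_0$. This covers the class by $O(n^4)$ brackets $[\phi^-,\phi^+]$ of non-negative, uniformly bounded functions that vanish for $y\notin U$ and satisfy $\mathbb E(\phi^+-\phi^-)\le C/n$.

By Freedman's (1975) inequality, a sum of martingale differences bounded by $a$, with total conditional variance at most $V$, exceeds $z$ in absolute value with probability at most $2\exp\{-z^2/(2V+2az)\}$. Apply this to the even and odd terms of $\mathbb M(\phi^\pm)$, with $V=Cn\mathbb E\phi^\pm$ from (12). By (12) again, passing from $\phi^\pm$ to $\phi$ costs at most a constant. So, with probability tending to one, every $\phi$ in the class satisfies

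$$|\mathbb M(\phi)|\le C[(n\mathbb E\phi\,\log n)^{1/2}+\log n].$$

Also $|\mathbb A(\phi)|\le Cn\mathbb E\phi\,\sup_U|\bar g_n-f_X|$.

The constants in Lemma 1 are uniform over $\mathcal T$, and its proof is unchanged with $\gamma_n^*$ in place of $\gamma_n$. Therefore

$$\sup_{x\in\mathcal T}|S_n|=O_{\rm p}(\gamma_n^*),\qquad \sup_{x\in\mathcal T,\ |t|\le B\gamma_n^*}|E_n(t)|=O_{\rm p}[(\gamma_n^*)^{3/2}].$$

The monotonicity argument in Proposition 3 now gives $\sup_x|\hat t|=O_{\rm p}(\gamma_n^*)$, and (18) holds for all $x$ simultaneously. With (13), this proves the first claim.

For the second claim, use the sequence $\Lambda_n=o(1/b)$ from the proof of Theorem 2. The bandwidth assumption gives $\gamma_n^*=O(b^2)$. So Condition 3(a) holds with $\gamma_n^*$, and $\Lambda_n(\gamma_n^*)^{1/2}\to0$. $\diamondsuit$
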